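# List Decodable Learning via Degree Four Sum of Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-of-squares (SoS) algorithms for learning from a $\beta$-fraction of inliers rest on certificates that no small subset of the inliers is unusually thin or unusually far out. In earlier work, the degree of these certificates grows as the subsets shrink. We show that it need not grow.

- *Anticoncentration:* For every $\eta$, a sample of $d^{O(1/\eta^2)}$ Gaussian points has a **degree 4** certificate of anticoncentration at scale $\eta$, with parameters optimal up to a constant. Raghavendra and Yau used degree $O(1/\eta^4)$. The best later bound, $O(1/\eta^2)$, is the limit of their method. Our result also covers all well-conditioned log-concave distributions, with no symmetry assumption.
- *Concentration:* The optimal bound $O(\sqrt{\log(1/\beta)})$ on the mean of a $\beta$-fraction of a Gaussian sample has a **degree 6** certificate for every $\beta$. So does the level-1 inequality on the hypercube, with constant arbitrarily close to the optimal one.
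- *Linear regression:* The degree 4 relaxation solves list-decodable regression for every $\beta$, with list size $O(1/\beta)$ and error $O(\sigma/\beta)$.

## 1 Introduction

When most of a data set is adversarial, no single estimate can be trusted, but a short list of estimates may still contain a good one [BBV08, CSV17]. In list-decodable regression we receive examples $(X_i,y_i)\in\mathbb R^d\times\mathbb R$. A $\beta$-fraction of them, the inliers, satisfy $y_i\approx\langle\ell^*,X_i\rangle$, and the rest are arbitrary.

Raghavendra and Yau [RY19] and Karmalkar, Klivans and Kothari [KKK19] gave the first efficient algorithms. Both need an SoS proof that few inlier covariates lie near any hyperplane. Raghavendra and Yau express this with Boolean variables $w_i$ that select a subset of the points. We write $\mathbb E_i$ for the average over $i\in[N]$, and $\bar w=\mathbb E_iw_i$.

**Definition 1.1.** Points $X_1,\dots,X_N\in\mathbb R^d$ are *$(\eta,\tau)$-anticoncentrated in degree $k$* if, in the indeterminates $w,v,t$,
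$$\{w_i^2=w_i\}_{i\in[N]}\ \vdash_k\quad \mathbb E_i\,w_i(\langle X_i,v\rangle-t)^2\ \ge\ \eta^2(\bar w-\tau)\|v\|^2 .$$

Setting $t=0$ and adding the axiom $\|v\|^2\le\rho^2$ gives the inequality of [RY19, Definition 8.2]. For Gaussian points, selecting a slab shows that $\tau=\Theta(\eta)$ is the best possible.

Raghavendra and Yau attain $\tau=O(\eta)$ in degree $O(1/\eta^4)$. They attribute the growth of the degree to the finer resolution needed to see a thinner slab. Later work improved the exponent and enlarged the class of distributions. We ask a more basic question.

> *Does the degree have to depend on $\eta$ at all?*

It does not. The resolution can be paid for entirely in samples.

**Our Results.** Call a distribution $\mu=e^{-V}dx$ on $\mathbb R^d$ *$(K,n)$-regular* if $V$ is smooth, $\nabla^2V\le I$, and $\mu$ is the image of $\mathcal N(0,I_n)$ under a $K$-Lipschitz map. There are three basic examples.

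- The standard Gaussian is $(1,d)$-regular.
- If $\kappa^{-1}I\le\nabla^2V\le I$, then $\mu$ is $(\sqrt\kappa,d)$-regular, by Caffarelli's contraction theorem [Caf00].
- Any Lipschitz image of a Gaussian becomes regular after adding independent $\mathcal N(0,I_d)$ noise. The result need not be log-concave.

**Theorem 1.2.** *There is an absolute constant $c$ with the following property. Let $\mu$ be $(K,n)$-regular, let $\eta,\delta\in(0,\frac12)$, and put $m=(d+1)(n+1)^{K^2/\eta^2}$. If $N\ge(3m/\eta)\ln(2m/\delta)$, then with probability at least $1-\delta$, a sample of $N$ independent points from $\mu$ is $(\eta,c\eta)$-anticoncentrated in degree 4.*

The degree is the smallest possible, since the monomials $w_iv_jv_k$ cannot occur in a degree 3 proof from these axioms. Substituting $A^Tv$ for $v$ gives a certificate for any linear image $AX_i$, with $\|A^Tv\|^2$ on the right and the same constants.

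List-decodable mean estimation relies on concentration instead. The usual certificate uses moments of order $\log(1/\beta)$ and has degree of that order. This growth is also unnecessary, for a different reason.

**Theorem 1.3.** *Let $0<\beta\le\frac12$, and let $\mathcal B$ be the axioms $\{w_i^2=w_i\}\cup\{\bar w\le\beta\}$.*

1. *If $N\ge(3d+3)^{4\ln(2/\beta)}/\delta$, then with probability at least $1-\delta$ over $X_1,\dots,X_N\sim\mathcal N(0,I_d)$,*
$$\mathcal B\ \vdash_6\quad\|\mathbb E_i\,w_iX_i\|^2\le11\,\beta^2\ln(2/\beta).$$
2. *Let $w$ be indexed by $\{\pm1\}^d$, with Fourier coefficients $\hat w(T)$. For every $\rho\in\{1,\frac13,\frac17,\frac1{15},\dots\}$,*
$$\mathcal B\ \vdash_6\quad\sum_T\rho^{|T|}\hat w(T)^2\le\beta^{2/(1+\rho)}.$$
*With the axiom $\bar w=\beta$, degree 6 also proves $\sum_j\hat w(\{j\})^2\le(2+\epsilon)\beta^2\ln(1/\beta)$ for every $\epsilon>0$.*

Finally, the rounding step for regression can be done without raising the degree.

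**Theorem 1.4.** *Suppose that $\{(X_i,y_i)\}_{i\in[N]}$ contains a set $\mathcal I$ of $\beta N$ examples such that*

1. *the points $\{X_i\}_{i\in\mathcal I}$ are $(\eta,\beta/25000)$-anticoncentrated in degree 4, and*
2. *some $\ell^*$ with $\|\ell^*\|\le\rho_0$ satisfies $\mathbb E_{i\in\mathcal I}(y_i-\langle\ell^*,X_i\rangle)^2\le\sigma^2$, where $\sigma>0$.*

*Given the examples and $\beta,\eta,\sigma,\rho_0$, a deterministic algorithm outputs at most $10/\beta$ vectors, one of which is within $90\sigma/\eta$ of $\ell^*$. It solves $O(\log(2+\rho_0\eta/\sigma))$ degree 4 relaxations, each of size $(Nd)^{O(1)}$.*

For Gaussian covariates, Theorem 1.2 supplies the first condition with $\eta=\Theta(\beta)$ and $N=d^{O(1/\beta^2)}$. The resulting error $O(\sigma/\beta)$ is optimal up to a factor $O(\sqrt{\log(1/\beta)})$ for lists of size $\mathrm{poly}(1/\beta)$ [DKPPS21, Theorem 1.4]. The exponent of $d$ in the sample size still grows with $1/\beta$. The statistical query lower bound of [DKPPS21] is evidence that this is unavoidable.

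**Related Work.**

*Certifiable Anticoncentration.* The certificates in [RY19, KKK19] approximate the indicator of an interval by a polynomial. This gives degree $O(1/\eta^2)$ for Gaussians and for subgaussian spherically symmetric distributions [BK21]. Bakshi, Kothari, Rajendran, Tulsiani and Vijayaraghavan [BKRTV24] also use selector variables. They handle certain product distributions and $\ell_p$ balls, in a degree that grows with both $1/\eta$ and $d$. We know of no earlier certificate whose degree is independent of $\eta$, even for Gaussians.

*Certifiable Concentration.* The certificates of [HL18, KS17, DHPT24, Sto26] bound the $k$th moment in degree $k$. On the hypercube, Barak et al. [BBHKSZ12] proved $(2,4)$-hypercontractivity in degree 4, and O'Donnell and Zhou [OZ13] deduced a weakened case of small-set expansion. Kauers, O'Donnell, Tan and Zhou [KOTZ14] proved sharp $(2,q)$-hypercontractivity for even $q$. Their degree is $q$, which grows like $1/\rho$. The inequalities in Theorem 1.3 are classical, and only the fixed degree is new.

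*Linear Regression.* The algorithms of [RY19, KKK19] take time $d^{O(1/\beta^8)}$. In [RY19] the error is $O(\sigma/\beta^{3/2})$ and the list size grows with $\rho_0/\sigma$. Later algorithms [BK21, IK22] improve the dependence on the target accuracy, with longer lists and degree $\mathrm{poly}(1/\beta)$. Our rounding combines Frobenius minimization [HS17, RY19], voting [KKK19] and iterative contraction [RY19]. Its one new feature is a single minimization over all current candidates, which keeps the list from growing.

## 2 Preliminaries

### 2.1 Polynomial Approximation and Why It Needs High Degree

The method of [RY19, Theorem 8.3] uses a nonnegative univariate polynomial $p$ with $p(0)\ge1$ and $\mathbb E_{g\sim\mathcal N(0,1)}p(g)=O(\eta)$. Gauss–Hermite quadrature with $2k+1$ nodes is exact up to degree $4k+1$. It gives the origin weight
$$\Big(\sum_{j\le k}\tbinom{2j}{j}4^{-j}\Big)^{-1}\ge\frac1{1+2\sqrt k}.$$
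So $p$ must have degree $\Omega(1/\eta^2)$.

Such a proof discards each selector separately and then reasons about high powers of $v$. Our proofs keep the products $w_iw_j$. The high-degree polynomials are evaluated only at the data points, where they are constants and cost no degree.

### 2.2 Sum-of-Squares Toolkit

A degree $k$ proof of $p\ge0$ from axioms $g_j\ge0$ and $e_l=0$ is an identity $p=s_0+\sum_js_jg_j+\sum_lq_le_l$. Here the $s_j$ are sums of squares and every term has degree at most $k$. A degree $k$ pseudoexpectation $\tilde{\mathbb E}$ is a linear functional with $\tilde{\mathbb E}1=1$ that is nonnegative on all such $p$. These form a set described by a semidefinite program. As is customary, we describe the algorithm in terms of exact solutions.

We write $p\preceq q$ if $q-p$ is a sum of squares, and reserve $\le$ for numbers and operators. When an indeterminate $h$ ranges over a function space, $p\preceq q$ means that this holds on every finite-dimensional subspace. For a fixed degree and number of variables, the cone of sums of squares is closed. Hence $\preceq$ is preserved by limits and integrals.

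**Fact 2.1 (Quadratic Forms).** *If $\Phi$ is a vector-valued polynomial of degree $k$, and a quadratic form $\mathfrak q$ is nonnegative on the linear span of its values, then $\mathfrak q(\Phi)$ is a sum of squares of degree at most $2k$.*

This follows by diagonalizing $\mathfrak q$. It covers operator norm bounds, Jensen's inequality for $\|\cdot\|^2$, and the inequalities $2\langle a,b\rangle\le\|a\|^2+\|b\|^2$ and $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$.

**Fact 2.2 (Lagrange's Identity).** *For scalars $v_j$ and vectors $g_j$ in a Hilbert space,*
$$\|v\|^2\sum_j\|g_j\|^2-\Big\|\sum_jv_jg_j\Big\|^2=\sum_{j<k}\|v_jg_k-v_kg_j\|^2 .$$

Let $H$ be a real Hilbert space and $C=(C_1,\dots,C_d):H\to H^d$ a bounded operator. Put $C_v=\sum_jv_jC_j$ and $C_v^\sharp=C_v^*-C_v$.

**Lemma 2.3.** $\|C_v^\sharp h\|^2\preceq4\|C\|^2\|v\|^2\|h\|^2$.

*Proof.* Fact 2.2 gives $\|C_vh\|^2\preceq\|v\|^2\|Ch\|^2\preceq\|C\|^2\|v\|^2\|h\|^2$. Since $C_v^*h=C^*(v_1h,\dots,v_dh)$, Fact 2.1 gives the same bound for $\|C_v^*h\|^2$. Now use the triangle inequality. ∎

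### 2.3 Organization

Section 3 reduces Theorem 1.2 to three lemmas, and Section 4 gives the regression algorithm. Sections 5 and 6 prove the two main lemmas. Section 7 proves Theorem 1.3 and can be read independently. Routine analytic and probabilistic proofs are in Appendix A.

## 3 Technique Overview: Anticoncentration in Degree Four

Let $H=L^2(\mu)$ and $H_x=\{h\in H:\|x\|h\in H\}$. Let $Z$ be multiplication by $\langle x,v\rangle-t$. We regard the selector as a function $h\in H$.

The following calculation is motivation and is not used later. Take $\mu$ Gaussian and $t=0$, and suppose that $Zh=0$. Write $h_j$ for the degree $j$ Hermite component of $h$, and set
$$u_j=\|\partial_vh_j\|^2,\qquad n_j=\|v\|^2\|h_j\|^2 .$$
These have degree 4 in $(h,v)$, however large $j$ is. They satisfy $u_j\preceq jn_j$ and $\|\partial_v^*h_j\|^2=u_j+n_j$.

Since $Z=\partial_v^*+\partial_v$, we have $\partial_vh_{j+2}=-\partial_v^*h_j$, and so $u_{j+2}=u_j+n_j$. This linear recursion forces $n_j\gtrsim n_0/\sqrt j$ for even $j\ge2$. Summing up to $k$ gives $\|h\|^2\gtrsim\sqrt k\,(\mathbb Eh)^2$. For Boolean $h$, this says $\mathbb Eh\lesssim1/\sqrt k$. Thus a long chain of degree 4 inequalities does the work of one inequality of degree $k$.

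Our first lemma is a robust form of this calculation that needs no orthogonal polynomials.

**Lemma 3.1 (Population Certificate).** *Let $V$ be smooth with $\nabla^2V\le I$, and let $\eta>0$. For $h\in H_x$,*
$$\|Zh\|^2+\eta^2\|v\|^2\|h\|^2\ \succeq\ \tfrac\eta3(\mathbb Eh)^2\|v\|^2 .$$

The second lemma says that it suffices to test $Zh$ against polynomially many functions.

**Lemma 3.2 (Low Rank Certificate).** *Let $\mu$ be $(K,n)$-regular and $\eta>0$. There is a self-adjoint operator $S$ on $H$ with $\|S\|\le1$ and $S1=1$, whose range consists of smooth functions in $H_x$ and has dimension at most $(n+1)^{K^2/\eta^2}$. For $h\in H$ it satisfies*
$$2\|(ZS)^*h\|^2+c_1\eta^2\|v\|^2\|h\|^2\ \succeq\ \tfrac\eta3(\mathbb Eh)^2\|v\|^2,$$
*where $c_1$ is an absolute constant.*

The third lemma is the only property of the sample that we use.

**Lemma 3.3 (Sampling).** *Let $W\subset H$ be a space of continuous functions of dimension at most $m$, and let $N\ge(3m/\eta)\ln(2m/\delta)$. With probability at least $1-\delta$, some set $G\subseteq[N]$ of size at least $(1-2\eta)N$ satisfies $\frac1N\sum_{i\in G}f(X_i)^2\le2\|f\|^2$ for all $f\in W$.*

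*Proof of Theorem 1.2.* Let $W$ be spanned by the functions $f,x_1f,\dots,x_df$ with $f$ in the range of $S$. Then $1\in W$ and $\dim W\le m$. Take $G$ from Lemma 3.3, and give $\mathbb R^G$ the inner product $\frac1N\sum_{i\in G}a_ib_i$. The evaluation map $E:W\to\mathbb R^G$ then has $\|E\|^2\le2$.

Set $h=E^*w$, where $w$ is restricted to $G$. This is linear in $w$, and
$$\mathbb Eh=\langle w,E1\rangle=\tfrac1N\sum_{i\in G}w_i=:\omega .$$
Put $z_i=\langle X_i,v\rangle-t$ and $zw=(z_iw_i)_{i\in G}$. For every $\phi\in H$, both $S\phi$ and $ZS\phi$ lie in $W$. Hence
$$\langle h,ZS\phi\rangle=\langle w,E(ZS\phi)\rangle=\langle zw,ES\phi\rangle,$$
which means that $(ZS)^*h=SE^*(zw)$. Lemma 3.2 and Fact 2.1 now give
$$\frac4N\sum_{i\in G}w_i^2z_i^2+2c_1\eta^2\|v\|^2\cdot\frac1N\sum_{i\in G}w_i^2\ \succeq\ \frac\eta3\,\omega^2\|v\|^2 .$$

Let $c_2=3c_1+6$. Use $\omega^2\succeq2c_2\eta\omega-c_2^2\eta^2$ on the right and $w_i^2=w_i$ on the left. This proves, in degree 4,
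$$\frac1N\sum_{i\in G}w_iz_i^2\ \ge\ \eta^2\Big(\omega-\frac{c_2^2}{12}\eta\Big)\|v\|^2 .$$
Modulo the axioms, $w_iz_i^2$ and $(1-w_i)\|v\|^2$ are sums of squares of degree 4. We may therefore extend the sum to all of $[N]$ and replace $\omega$ by $\bar w-2\eta$. The theorem follows with $c=2+c_2^2/12$. ∎

## 4 Iterative Contraction with a Short List

This section proves Theorem 1.4. Put $M=\beta N$, $M'=\lceil M/2\rceil$ and $\tau=\beta/25000$. For a center $a$ and radius $\rho$, let $\mathcal P_{a,\rho}$ be the following system in $(w,\ell)$:
$$w_i^2=w_i,\qquad\sum_iw_i=M',\qquad w_i\big(2\sigma^2-(y_i-\langle\ell,X_i\rangle)^2\big)\ge0,\qquad\|\ell-a\|^2\le\rho^2 .$$

**Algorithm.** Start with $\mathcal L=\{0\}$ and $\rho=\rho_0$. While $\rho\ge90\sigma/\eta$, repeat the following steps. Then return $\mathcal L$.

1. Find probabilities $(p_a)_{a\in\mathcal L}$, and a degree 4 pseudoexpectation $\tilde{\mathbb E}_a$ for $\mathcal P_{a,\rho}$ whenever $p_a>0$, that minimize the norm of $x=\sum_ap_a\tilde{\mathbb E}_a[w]$. This is a semidefinite program in the functionals $p_a\tilde{\mathbb E}_a$.
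2. For each pair $(a,i)$ with $p_a\tilde{\mathbb E}_a[w_i]>0$, cast the *vote* $\ell_{a,i}=\tilde{\mathbb E}_a[w_i\ell]/\tilde{\mathbb E}_a[w_i]$ with weight $p_a\tilde{\mathbb E}_a[w_i]/M$.
3. Call a vote *heavy* if the votes within distance $\rho/5$ of it have total weight at least $\beta/10$. Replace $\mathcal L$ by a maximal set of heavy votes at pairwise distances greater than $2\rho/5$. Halve $\rho$.

Theorem 1.4 follows by induction from the next lemma.

**Lemma 4.1 (Contraction).** *If $\mathcal L$ has a point within $\rho$ of $\ell^*$, then the next list has at most $10/\beta$ points, one of them within $\rho/2$ of $\ell^*$.*

*Proof.* The total weight is $M'/M\le1$, and the balls of radius $\rho/5$ around the new points are disjoint. This bounds the size of the list.

By Markov's inequality, there is a set $\mathcal I_0$ of $M'$ inliers whose squared residuals under $\ell^*$ are at most $2\sigma^2$. So $\mathbf 1_{\mathcal I_0}$ is a feasible value of $x$. The feasible values form a convex set, so the minimizer satisfies $\langle x,\mathbf 1_{\mathcal I_0}\rangle\ge\|x\|^2\ge M'^2/N$. Writing $o=\frac1M\sum_{i\in\mathcal I_0}w_i$ and $o_a=\tilde{\mathbb E}_a[o]$, we get
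$$\sum_ap_ao_a\ge\beta/4 .$$

Substitute $v=\ell-\ell^*$ and $t=0$ in the certificate, and set $w_i=0$ for $i\in\mathcal I\setminus\mathcal I_0$. For $i\in\mathcal I_0$, the quantity $\langle X_i,v\rangle$ is a difference of two residuals, so degree 4 proves $w_i\langle X_i,v\rangle^2\le8\sigma^2w_i$. Since $8\sigma^2/\eta^2\le\rho^2/1000$,
$$\tilde{\mathbb E}_a[o\|v\|^2]\le\tau\,\tilde{\mathbb E}_a\|v\|^2+\frac{\rho^2}{1000}o_a .\tag{4.1}$$
Let $\Delta=\|a-\ell^*\|$. The ball constraint and the triangle inequality give
$$\tilde{\mathbb E}_a\|v\|^2\le2\Delta^2+2\rho^2,\qquad\tilde{\mathbb E}_a[o\|v\|^2]\ge(\Delta^2/2-\rho^2)\,o_a .$$
The second bound multiplies the ball constraint by the squares $w_i^2$, so it also has degree 4.

If $\Delta>3\rho$, these bounds and (4.1) give $(\frac7{18}-\frac1{9000})o_a\le\frac{20}9\tau$, so $o_a\le6\tau$. Call the other centers *near*. They carry overlap
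$$\gamma:=\sum_{a\text{ near}}p_ao_a\ge\beta/4-6\tau\ge\beta/5 .$$
A near center has $\tilde{\mathbb E}_a\|v\|^2\le20\rho^2$. Summing (4.1) gives
$$\sum_{a\text{ near}}p_a\tilde{\mathbb E}_a[o\|v\|^2]\le20\tau\rho^2+\frac{\gamma\rho^2}{1000}\le\frac{\gamma\rho^2}{200}.$$

By Cauchy–Schwarz, $\tilde{\mathbb E}_a[w_i]\,\|\ell_{a,i}-\ell^*\|^2\le\tilde{\mathbb E}_a[w_i\|v\|^2]$. So the votes with $a$ near and $i\in\mathcal I_0$ have total weight $\gamma$ and mean squared distance at most $\rho^2/200$ from $\ell^*$. Weight at least $\gamma/2\ge\beta/10$ therefore lies within $\rho/10$ of $\ell^*$. All such votes are heavy. By maximality, each is within $2\rho/5$ of the new list. ∎

## 5 Certifying Anticoncentration

We prove Lemma 3.1 by pairing $Zh$ with a second vector that is bilinear in $(h,v)$. This is the positive commutator method of scattering theory, as in Morawetz's estimate [Mor68]. The work lies in choosing a multiplier for which the estimates are dimension-free sums of squares.

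Let $H^1$ be the closure of $C_c^\infty(\mathbb R^d)$ in the norm $(\|f\|^2+\|\nabla f\|^2)^{1/2}$, and let $D:H^1\to H^d$ be the gradient. Put
$$L=D^*D,\qquad R_\lambda=(\lambda+L)^{-1}.$$
Then $L\ge0$ and $L1=0$. Functions of $L$ act on $H^d$ coordinatewise. The next two lemmas are standard consequences of integration by parts, and are proved in Appendix A.

**Lemma 5.1.** *The operator $D^*$ is defined on $(H^1)^d$. For $F\in(H^1)^d$, $f\in H^1$ and $\lambda>1$,*

- (a) $\|R_\lambda^{1/2}D^*F\|^2\le\big\langle F,\frac{L+1}{\lambda+L+1}F\big\rangle$,
- (b) $\|R_\lambda^{1/2}Df\|^2\le\big\langle f,\frac L{\lambda+L-1}f\big\rangle$,
- (c) $|\langle F,Df\rangle|\le\|(L+2)^{1/4}F\|\,\|(L+2)^{1/4}f\|$.

For $f\in H^1$, define $Af=D^*(fv)-\partial_vf$. In the notation of Lemma 2.3, $R_\lambda AR_\lambda=(R_\lambda DR_\lambda)_v^\sharp$.

**Lemma 5.2.** *If $h\in H_x$ and $\lambda>0$, then $ZR_\lambda h\in H^1$ and $ZR_\lambda h=R_\lambda Zh+R_\lambda AR_\lambda h$.*

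*Proof of Lemma 3.1.* **One resolvent.** Fix $r>0$, and put $\lambda=r+2$, $R=R_\lambda$ and $f=Rh$. Since $\partial_v(Zf)=\|v\|^2f+Z\partial_vf$,
$$\langle Zf,Af\rangle=\langle\partial_v(Zf),f\rangle-\langle Zf,\partial_vf\rangle=\|v\|^2\|f\|^2 .$$
By Lemma 5.2,
$$\langle Zh,RARh\rangle=\langle Zf-RAf,Af\rangle=\|v\|^2\|f\|^2-\|R^{1/2}Af\|^2 .\tag{5.1}$$

Split $Af$ into its two terms. Bound the first by Fact 2.1 and Lemma 5.1(a), with $F=fv$. Bound the second by Fact 2.2 and Lemma 5.1(b). This gives
$$\|R^{1/2}Af\|^2\ \preceq\ 2\|v\|^2\Big\langle f,\Big(\frac{L+1}{\lambda+L+1}+\frac L{\lambda+L-1}\Big)f\Big\rangle\ \preceq\ 4\|v\|^2\Big\langle f,\frac{L+1}{\lambda+L}f\Big\rangle .$$
The last step holds because each of the two fractions is at most $\frac{L+1}{\lambda+L}$. With $B=L+2$, equation (5.1) becomes
$$\langle Zh,RARh\rangle\ \succeq\ \|v\|^2\Big\langle h,\frac{r-3B+4}{(r+B)^3}h\Big\rangle .\tag{5.2}$$

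**Averaging over resolvents.** The operator on the right of (5.2) is negative at high frequencies. Integrating against $\sqrt r\,dr$ cancels the negative part exactly. Indeed, for $b\ge2$,
$$\int_0^\infty\frac{\sqrt r\,(r-3b)}{(r+b)^3}\,dr=\Big[-\frac{2r^{3/2}}{(r+b)^2}\Big]_0^\infty=0,\qquad\int_0^\infty\frac{4\sqrt r}{(r+b)^3}\,dr=\frac\pi2\,b^{-3/2}.$$
Both integrands are dominated by $3\sqrt r/(r+2)^2$, uniformly in $b$.

Define $\Gamma:H\to H^d$ by
$$\langle F,\Gamma h\rangle=\int_0^\infty\sqrt r\,\langle R_{r+2}F,DR_{r+2}h\rangle\,dr .$$
For every $b>0$ we have $\int_0^\infty\sqrt{rb}\,(r+b)^{-2}dr=\pi/2$. The spectral theorem therefore gives
$$\int_0^\infty\sqrt r\,\|B^{1/4}R_{r+2}h\|^2dr=\frac\pi2\|h\|^2,$$
and likewise for $F$. By Lemma 5.1(c) and Cauchy–Schwarz, the integral defining $\Gamma$ converges absolutely and $\|\Gamma\|\le\pi/2$.

Now integrate (5.2). Since $B1=2\cdot 1$,
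$$\langle Zh,\Gamma_v^\sharp h\rangle\ \succeq\ \frac\pi2\|v\|^2\langle h,B^{-3/2}h\rangle\ \succeq\ \frac\pi{4\sqrt2}(\mathbb Eh)^2\|v\|^2 .$$
On the other hand, Fact 2.1 and Lemma 2.3 give
$$\langle Zh,\Gamma_v^\sharp h\rangle\ \preceq\ \frac\pi{2\eta}\|Zh\|^2+\frac\eta{2\pi}\|\Gamma_v^\sharp h\|^2\ \preceq\ \frac\pi{2\eta}\big(\|Zh\|^2+\eta^2\|v\|^2\|h\|^2\big).$$
The lemma follows because $2\sqrt2<3$. ∎

## 6 Certificates of Low Rank

We now cut off the high frequencies of $h$. The cutoff must be smooth, so that it nearly commutes with $Z$.

*Proof of Lemma 3.2.* Let $\Lambda=\eta^{-2}$ and $Q=\Lambda R_\Lambda$. Fix a smooth function $g:\mathbb R\to[0,1]$ supported in $[\frac12,2]$ with $g(1)=1$, and set $S=g(Q)$. Then $S$ is self-adjoint, $\|S\|\le1$ and $S1=1$. Its range lies in the spectral subspace $H_{\le\Lambda}$ of $L$.

**Rank.** We use the spectral comparison argument of E. Milman [Mil18]. Let $T$ be the Lipschitz map in the definition of regularity, and put $k=\lfloor K^2\Lambda\rfloor$. The map $f\mapsto f\circ T$ is an isometry into Gaussian $L^2$. It multiplies $\|\nabla f\|^2$ by at most $K^2$, first on $C_c^\infty$ and then on $H^1$ by closure.

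Suppose that $f\in H_{\le\Lambda}$ and that $f\circ T$ is orthogonal to all polynomials of degree at most $k$. The Hermite expansion gives
$$(k+1)\|f\|^2\le\|\nabla(f\circ T)\|^2\le K^2\Lambda\|f\|^2,$$
so $f=0$. Hence $\dim H_{\le\Lambda}\le\binom{n+k}k\le(n+1)^k$. In particular, $H_{\le\Lambda}$ is spanned by eigenfunctions of $L$, which are smooth by elliptic regularity.

**Commutator.** By Lemma 5.2, $Q$ preserves $H_x$, and on this space $[Z,Q]=C_v^\sharp$ with $C=\Lambda R_\Lambda DR_\Lambda$. Also
$$\|C\|\le\|L^{1/2}R_\Lambda\|\le\eta/2 .$$
Since $Z$ is closed, summing the exponential series shows that $e^{iuQ}$ preserves the complexification of $H_x$, with
$$[Z,e^{iuQ}]=i\int_0^ue^{isQ}C_v^\sharp e^{i(u-s)Q}\,ds .$$

Write $g(x)=\int\hat g(u)e^{iux}du$ and $c_g=\int|u\hat g(u)|\,du$. Integrating in $u$ shows that $S$ preserves $H_x$. It also expresses $[Z,S]$ as $c_g$ times an average of operators $UC_v^\sharp U'$, where $U,U'$ are unitaries that do not depend on $(v,t)$. Apply Jensen's inequality, and then apply Lemma 2.3 to the real and imaginary parts of $U'h$. The result is
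$$\|[Z,S]h\|^2\preceq c_g^2\eta^2\|v\|^2\|h\|^2 .\tag{6.1}$$

**Conclusion.** The space $H_x$ is dense and $S$ has finite rank, so the range of $S$ equals $S(H_x)\subseteq H_x$. Thus $ZS$ is bounded, and $(ZS)^*h=SZh$ for $h\in H_x$.

For such $h$, apply Lemma 3.1 to $Sh$. We have $\mathbb E[Sh]=\mathbb Eh$, $\|Sh\|^2\preceq\|h\|^2$ and
$$\|ZSh\|^2\preceq2\|SZh\|^2+2\|[Z,S]h\|^2 .$$
Together with (6.1), these give the claim with $c_1=2c_g^2+1$. Both sides of the claim are continuous in $h\in H$. Approximating a basis of any finite-dimensional subspace by elements of $H_x$ extends it to all of $H$. ∎

## 7 Certifying Concentration

In this section the reference measure is $\mathcal N(0,I_d)$ or the uniform measure on $\{\pm1\}^d$. Write $f^{=j}$ for the degree $j$ Hermite or Fourier component of a polynomial $f$. For $a\ge0$, define
$$\langle f,g\rangle_{(a)}=\sum_ja^j\langle f^{=j},g^{=j}\rangle,\qquad\|f\|_{(a)}^2=\langle f,f\rangle_{(a)} .$$

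The usual proof of concentration raises a linear form to a high power. We instead square repeatedly. After each squaring, we return to an expression that is linear in the selector, so the degree does not accumulate.

### 7.1 A Squaring Inequality

The case $a=1$ of the next lemma is the $(2,4)$-hypercontractivity certificate of [BBHKSZ12, OZ13]. Analytic inequalities of this type are known in Gaussian space [DLS16]. We need a degree 4 certificate for every $a$.

**Lemma 7.1.** *For $a\ge0$, and as polynomials in the coefficients of $P$,*
$$\|P^2\|_{(a)}^2\preceq\|P\|_{(2a+1)}^4 .$$

*Proof.* We start with one Boolean coordinate. For $P=P_0+P_1x$, put
$$M(P)=\begin{pmatrix}P_0&\sqrt{1+a}\,P_1\\ \sqrt a\,P_1&0\end{pmatrix}.$$
Then $\|M(P)\|_F=\|P\|_{(2a+1)}$. For a second function $S$,
$$M(P)^TM(S)=\begin{pmatrix}P_0S_0+aP_1S_1&\sqrt{1+a}\,P_0S_1\\ \sqrt{1+a}\,P_1S_0&(1+a)P_1S_1\end{pmatrix}.$$
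Define a symmetric operator $J$ on $2\times2$ matrices by
$$J\Psi=\begin{pmatrix}\Psi_{00}&\frac{\Psi_{01}+a\Psi_{10}}{1+a}\\[2pt] \frac{\Psi_{10}+a\Psi_{01}}{1+a}&\frac{1-a}{1+a}\Psi_{11}\end{pmatrix}.$$
Its eigenvalues are $1$ and $\frac{1-a}{1+a}$, so $\|J\|\le1$. For any four functions $P,Q,R,S$,
$$\langle PQ,RS\rangle_{(a)}=\big\langle M(P)^TM(S),\ J\big(M(Q)^TM(R)\big)\big\rangle_F,\tag{7.1}$$
because both sides expand to
$$(P_0Q_0+P_1Q_1)(R_0S_0+R_1S_1)+a(P_0Q_1+P_1Q_0)(R_0S_1+R_1S_0).$$

On $\{\pm1\}^d$, replace $M$ and $J$ by their $d$th tensor powers. The map $M$ is still an isometry. Identity (7.1) still holds, since both sides are multilinear and factor over coordinates on product functions. With $\Psi=M(P)^TM(P)$,
$$\|P^2\|_{(a)}^2=\langle\Psi,J\Psi\rangle_F\preceq\|\Psi\|_F^2\preceq\|M(P)\|_F^4=\|P\|_{(2a+1)}^4 .$$
The first inequality is Fact 2.1. The second is Fact 2.2, applied to each entry of $\Psi$.

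For the Gaussian case, replace each coordinate by a normalized sum of $s$ signs and let $s\to\infty$. For $b\in[0,1]$, we have $\|f\|_{(b)}^2=\mathbb Ef(x)f(x')$ for a $b$-correlated pair $(x,x')$. This converges to its Gaussian value by convergence of moments. It is a polynomial in $b$ of bounded degree, so it converges for every $b$. The claim follows because $\preceq$ is preserved by limits. ∎

### 7.2 Repeated Squaring

Let $q$ be a power of two and $r\ge1$ an integer. Suppose that the points $X_i$ lie in the support of the reference measure and satisfy
$$\mathbb E_if(X_i)^2\le\kappa\|f\|^2\quad\text{for all polynomials }f\text{ of degree at most }rq.\tag{7.2}$$
Let $h$ be the polynomial of degree at most $rq$ with $\langle h,f\rangle=\mathbb E_iw_if(X_i)$ for all such $f$. Its coefficients are linear in $w$.

**Lemma 7.2.** $\displaystyle\ \mathcal B\ \vdash_6\ \sum_{j\le r}(2q-1)^{-j}\|h^{=j}\|^2\le\beta^2(\kappa/\beta)^{1/q}$.

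*Proof.* For $0\le k\le\log_2q$, put
$$a_k=2^{k+1}-1,\qquad d_k=rq/2^k,\qquad Y_k=\sum_{j\le d_k}a_k^{-j}\|h^{=j}\|^2,\qquad y_k=\beta^2(\kappa/\beta)^{2^{-k}}.$$
Each $Y_k$ is quadratic in $w$. We prove $Y_k\le y_k$ in degree 6 by induction. The dual form of (7.2) gives $Y_0=\|h\|^2\preceq\kappa\,\mathbb E_iw_i^2$, which is at most $\kappa\beta=y_0$ under $\mathcal B$.

For the inductive step, let
$$P=\sum_{j\le d_{k+1}}a_{k+1}^{-j}h^{=j},\qquad Y=Y_{k+1},\qquad U=\mathbb E_iw_iP(X_i)^2 .$$
Then $\mathbb E_iw_iP(X_i)=Y=\|P\|_{(a_{k+1})}^2$. Modulo the Boolean axioms, in degree 6,
$$\mathbb E_i\big(w_i(\beta P(X_i)-Y)\big)^2+(\beta-\bar w)Y^2=\beta^2U-\beta Y^2 .$$
Hence $\mathcal B\vdash_6Y^2\le\beta U$.

Next, $P^2$ has degree at most $d_k$, so $U=\langle h,P^2\rangle$ involves only components of degree at most $d_k$. Fact 2.1 and Lemma 7.1, with $a_{k+1}=2a_k+1$, give
$$2\beta U\preceq\beta^2Y_k+\|P^2\|_{(a_k)}^2\preceq\beta^2Y_k+Y^2 .$$
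Combining these bounds with the inductive hypothesis yields $Y^2\le\beta^2Y_k\le\beta^2y_k=y_{k+1}^2$. Finally, $2y_{k+1}Y\preceq y_{k+1}^2+Y^2$ gives $Y\le y_{k+1}$. The inductive hypothesis was multiplied only by a constant, so the degree remains 6. ∎

*Proof of Theorem 1.3.* For part 1, take $r=1$ and a power of two $q\in[\ln(2/\beta),2\ln(2/\beta)]$. There are at most $(d+1)^q$ normalized Hermite polynomials of degree at most $q$. By Lemma 7.1 with $a=1$, each has fourth moment at most $9^q$. Their empirical Gram matrix $\hat G$ therefore satisfies
$$\mathbb E\|\hat G-I\|_F^2\le9^q(d+1)^{2q}/N\le\delta .$$
So (7.2) holds with $\kappa=2$ with probability at least $1-\delta$. Since $\|h^{=1}\|^2=\|\mathbb E_iw_iX_i\|^2$, Lemma 7.2 bounds this quantity by $(2q-1)e\beta^2\le11\beta^2\ln(2/\beta)$.

For part 2, let the $X_i$ list the whole cube, and take $r=d$ and $\kappa=1$. Then $h=w$. For $\rho=1/(2q-1)$, Lemma 7.2 gives the bound $\beta^{2-1/q}=\beta^{2/(1+\rho)}$. If $\bar w=\beta$, keeping only levels $0$ and $1$ gives
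$$\sum_j\hat w(\{j\})^2\le(2q-1)(\beta^{-1/q}-1)\beta^2 .$$
The right side tends to $2\beta^2\ln(1/\beta)$ as $q\to\infty$. ∎

## A Missing Proofs

*Proof of Lemma 5.1.* We have $\partial_j^*=-\partial_j+\partial_jV$ and $[\partial_k,\partial_j^*]=\partial_j\partial_kV$. For smooth compactly supported $F$, this gives Bochner's identity and hence the bound
$$\|D^*F\|^2=\sum_{j,k}\langle\partial_kF_j,\partial_jF_k\rangle+\langle F,(\nabla^2V)F\rangle\le\sum_j\big(\|DF_j\|^2+\|F_j\|^2\big).$$
By closure, the bound holds on $(H^1)^d$. Thus $L':=DD^*$ satisfies $L'\le L+1$ as quadratic forms on $H^d$. Monotonicity of the inverse and of the square root (Löwner–Heinz) gives
$$(s+L+1)^{-1}\le(s+L')^{-1}\quad(s>0),\qquad\|L'^{1/4}F\|\le\|(L+1)^{1/4}F\| .$$

Take the polar decomposition $D=UL^{1/2}$, so that $L'=ULU^*$. Part (a) follows from
$$\|R_\lambda^{1/2}D^*F\|^2=\langle F,(1-\lambda(\lambda+L')^{-1})F\rangle\le\langle F,(1-\lambda(\lambda+L+1)^{-1})F\rangle .$$
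Part (b) follows from
$$\langle Df,R_\lambda Df\rangle\le\langle Df,(\lambda-1+L')^{-1}Df\rangle=\langle f,L(\lambda-1+L)^{-1}f\rangle .$$
Part (c) follows from $\langle F,Df\rangle=\langle L'^{1/4}F,UL^{1/4}f\rangle$. ∎

*Proof of Lemma 5.2.* Give $H^1$ the inner product $\mathcal E(f,g)=\lambda\langle f,g\rangle+\langle Df,Dg\rangle$. Then $f=R_\lambda h$ is characterized by $\mathcal E(f,g)=\langle h,g\rangle$ for all $g\in H^1$. Multiplication by $Z_k=k\tanh(Z/k)$ preserves $H^1$, and the product rule gives
$$\mathcal E(Z_kf,g)=\langle Z_kh,g\rangle+\langle f\nabla Z_k,Dg\rangle-\langle Df,g\nabla Z_k\rangle .$$
As $k\to\infty$, we have $Z_kh\to Zh$ in $H$, and $\nabla Z_k\to v$ pointwise and boundedly. By dominated convergence, the right side tends to $\langle Zh+Af,g\rangle$, uniformly over $g$ in the unit ball of $H^1$. Hence $Z_kf\to R_\lambda(Zh+Af)$ in $H^1$. Since $Z_kf\to Zf$ pointwise, the two limits agree. ∎

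*Proof of Lemma 3.3.* Let $\Phi(x)$ list the values at $x$ of an orthonormal basis of $W$, and put $G=\{i:\|\Phi(X_i)\|^2\le m/\eta\}$. By Markov's inequality, each index is excluded with probability at most $\eta$. By Chernoff's bound, more than $2\eta N$ indices are excluded with probability at most $e^{-\eta N/3}\le\delta/2$.

The matrices $\mathbf 1_{i\in G}\Phi(X_i)\Phi(X_i)^T$ are independent and positive semidefinite. Each has norm at most $m/\eta$ and expectation at most $I$. By the matrix Chernoff bound [Tro12], their sum has norm greater than $2N$ with probability at most $m(e/4)^{N\eta/m}\le\delta/2$. ∎
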